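\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\title{A Short Proof of PSPACE-Hardness for Symbolic Temporal Reachability}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{PSPACE-Hardness for Symbolic Temporal Reachability}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Problems, reductions and completeness}
\keywords{Temporal graphs, reachability, explorability, Presburger arithmetic}
\nolinenumbers
\hideLIPIcs

\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\NEXP}{\ensuremath{\mathsf{NEXP}}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\maketitle

\begin{abstract}
In a symbolic temporal graph, existential Presburger formulae say at which times each edge may be used.
Austin, Bose, Mazzocchi and Totzke proved that one-player reachability on such graphs is \PSPACE-hard.
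We give a short, self-contained proof, made of one transition rule and one induction with two cases.
The graph we construct is deterministic, and it also shows hardness of explorability and generalized reachability.

With a deadline given in binary, these one-player problems are \PSPACE-complete.
A separate argument shows that without a deadline they are \NEXP-hard, already on three vertices.
The polynomial-space upper bound previously stated for that setting therefore fails unless $\PSPACE=\NEXP$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a game on a graph, two players move a token along edges, and the first player tries to meet an objective such as reaching a target or visiting every vertex.
On a temporal graph, each move also advances a global clock by one unit, and the clock determines which edges can be used.
If the usable times are described \emph{symbolically}, in existential Presburger arithmetic, then a small graph can force very long plays.

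The main theorem of Austin, Bose, Mazzocchi and Totzke~\cite[Theorem~9]{ABMT25} says that reachability on symbolic temporal graphs is \PSPACE-hard even without the second player.
They reduce from quantified Boolean formulae (QBF) and keep the variable assignment in the bits of the clock.
Each variable receives four bits, three of which control carries and provide spare time.
Existential quantifiers become choice gadgets, universal quantifiers become backtracking gadgets, and the correctness proof computes the times at which these are entered and left.
In this paper we keep their idea of reading the clock as an assignment, and remove the extra bits, the gadgets and the choices.

\medskip
To see why this is possible, let an $n$-bit clock run through all assignments, and evaluate the formula from left to right with the usual short cuts.
If the branch $x_i=0$ settles the quantifier on $x_i$, then we idle until the clock has passed the branch $x_i=1$.
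If it does not, then the answer is simply that of the branch $x_i=1$, and nothing has to be remembered.
So the only thing ever stored during a skip is the index $i$.
Even the truth value comes for free: $\exists$ is settled only by \emph{true} and $\forall$ only by \emph{false}, so for alternating quantifiers the value is the parity of $i$.
Two more vertices, $-1$ and $0$, say that the current assignment satisfies or falsifies the matrix.
\Cref{fig:example} shows a run.

\begin{figure}[t]
\centering
$\begin{array}{l|rrrrr|rrrr}
\text{time } t               & 0  & 1  & 2  & 3  & 4  & 5 & 6 & 7 & 8\\ \hline
\text{assignment } x_2x_1    & 00 & 01 & 10 & 11 & 00 &   &   &   &  \\
\text{matrix } \varphi(t)    & 1  & 0  & 0  & 1  & 1  &   &   &   &  \\
\text{lowest set bit } r(t)  &    & 1  & 2  & 1  & 3  &   &   &   &  \\
\text{vertex } s_t           & -1 & 1  & 0  & -1 & 3  & 2 & 1 & 0 & -1
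\end{array}$
\caption{The play for $\forall x_2\exists x_1\,(x_1\leftrightarrow x_2)$. The assignment $00$ settles $\exists x_1$, so the token idles in vertex $1$ while $01$ goes by. It then evaluates $10$ and $11$, reaches the target $3$, and visits all other vertices.}
\label{fig:example}
\end{figure}

\subparagraph{Related Work}
Austin, Bose and Totzke~\cite{ABT24} proved \PSPACE-completeness of two-player reachability and parity games on temporal graphs whose horizon or period is given in binary.
Their lower bound needs the opponent, which was then eliminated in~\cite{ABMT25}.

Storing data in the time is an older idea from motion planning~\cite{RS94,SM88}.
In particular, Sutner and Maass~\cite{SM88} proved \PSPACE-hardness of reachability in time-dependent graphs.
Their edges can take exponentially long to cross, whereas here every move takes one unit.
The lower bound of Fearnley and Jurdzi\'nski for two-clock timed automata~\cite{FJ15} uses clock resets, which are not available here either.

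The closest result in spirit is due to Cai and Furst~\cite{CF91}, who showed that a clock and a tiny memory suffice for \PSPACE.
Their \emph{bottleneck machines} run for exponentially many polynomial-time rounds, can read the round number, and keep only one of five values between rounds.
One could derive \cref{thm:main} by translating these rounds into Presburger formulae, but that route rests on a uniform version of Barrington's simulation of formulae by permutations~\cite{B89}.
Our proof uses neither groups nor a simulation of machines.
Short-circuit evaluation, and its use to turn formulae into branching programs, is folklore.
What we add is the observation that a single rule on the clock implements it as a temporal graph.

Our secondary result stores an exponentially long witness in the residues of one number modulo many primes.
We take this encoding from work on parametric counter and timed automata~\cite{GHOW10,QSW17}.
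That existential Presburger formulae can have doubly exponential periods was shown by Haase~\cite{H14}.

\subparagraph{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~9]{ABMT25} using nothing but the \PSPACE-hardness of QBF (\cref{thm:main}).
The proof covers reachability, explorability and generalized reachability at once, and the graph it produces is deterministic.
\item We explain in which sense this bound is tight.
With a binary deadline, the three one-player problems are \PSPACE-complete (\cref{cor:deadline}).
Without one they are \NEXP-hard (\cref{thm:nexp}), so the polynomial-space bound stated in~\cite[Theorem~13]{ABMT25} would imply $\PSPACE=\NEXP$.
\end{enumerate}
The first item is proved in \cref{sec:deterministic} and does not depend on the second.

\section{Notations}
\label{sec:notations}

We use the model of~\cite{ABMT25}.

\begin{definition}[Temporal Graphs]
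A \emph{temporal graph} $G=(V,E)$ has a finite set $V$ of vertices and, for all $u,v\in V$, a set $E(u,v)\subseteq\N$ of times at which the edge from $u$ to $v$ is \emph{available}.
It is \emph{deterministic} if at each time, each vertex has exactly one available outgoing edge.
It is \emph{symbolic} if each set $E(u,v)$ is given by a formula of existential Presburger arithmetic ($\exists$PA) with one free variable.
\end{definition}

An $\exists$PA formula is built from linear equations and inequalities over $\N$ using $\land$, $\lor$ and $\exists$.
Constants are written in binary.
This is only a convenience, as they can be eliminated by repeated doubling.

\begin{definition}[One-player games]
A \emph{play} from a vertex $s_0$ is a maximal sequence $s_0s_1\ldots$ of vertices with $\theta\in E(s_\theta,s_{\theta+1})$ at every step $\theta$.
It wins the \emph{reachability} game if it visits a given target set, the \emph{generalized reachability} game if it visits each of several given target sets, and the \emph{explorability} game if it visits all of $V$.
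To \emph{solve} a game is to decide whether some play from a given $s_0$ is winning.
\end{definition}

The token can stay in place only by using an available self-loop.
The graphs constructed below have no dead ends, so all their plays are infinite.

\section{Deterministic Temporal Graphs}
\label{sec:deterministic}

\begin{theorem}\label{thm:main}
Solving one-player reachability games on symbolic temporal graphs is \PSPACE-hard, even on deterministic graphs.
The same holds for explorability and generalized reachability.
\end{theorem}

\begin{proof}
Deciding the truth of a QBF is \PSPACE-hard~\cite{SM73}.
After adding dummy variables, we may assume that the input is
\[
\Phi=\forall x_n\,\exists x_{n-1}\cdots\forall x_2\,\exists x_1\ \varphi
\]
with $n$ even and $\varphi$ propositional.
So the quantifier $Q_i$ on $x_i$ is existential exactly when $i$ is odd.
We read $t\in\N$ as the assignment that gives $x_i$ the $i$th bit of $t$, the one of weight $2^{i-1}$, and we write $\varphi(t)\in\{0,1\}$ for the resulting truth value.
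For $t\ge1$, let $r(t)$ be the least $i$ such that the $i$th bit of $t$ is $1$.

\medskip\noindent\textbf{Construction.}
The vertices are the integers $-1,0,\dots,n+1$.
The initial vertex is $s_0=-\varphi(0)$ and the target is $n+1$.
For $1\le t\le 2^n$, the only edge leaving vertex $k$ at time $t-1$ leads to
\begin{equation}\label{eq:rule}
\begin{cases}
-\varphi(t) & \text{if $r(t)-k$ is positive and odd,}\\
\max(k,r(t)) & \text{otherwise.}
\end{cases}
\end{equation}
From time $2^n$ on, the only edge leaving $k$ leads to $\max(k-1,-1)$; this part is there for explorability.
The graph is deterministic. Let $s_0s_1\ldots$ be its unique play.

\medskip\noindent\textbf{Correctness.}
For $0\le i\le n$, an \emph{$i$-block} is an interval of times $B=[a,a+2^i)\subseteq[0,2^n)$ with $a$ divisible by $2^i$.
The variables $x_{i+1},\dots,x_n$ are constant on $B$.
Let $\val(B)\in\{0,1\}$ be the truth value of $Q_ix_i\cdots Q_1x_1\,\varphi$ under these constants.
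We prove the following by induction on $i$, with all congruences taken modulo $2$.
\begin{quote}
\emph{Let $a$ and $z$ be the first and last times of an $i$-block $B$.
If $s_a=-\varphi(a)$, then $s_z\le i$ and $s_z\equiv\val(B)$.}
\end{quote}
For $i=0$ this holds because $a=z$ and $\val(B)=\varphi(a)$.
For $i\ge1$, split $B$ into two $(i-1)$-blocks $L=[a,m)$ and $R=[m,z]$.
Then $r(m)=i$, and $r(t)<i$ for all other $t\in R$.
The value of $B$ is $\val(L)\lor\val(R)$ for odd $i$ and $\val(L)\land\val(R)$ for even $i$.
In both cases it equals $\val(L)$ if $\val(L)\equiv i$, and $\val(R)$ otherwise.
By induction, the vertex $k=s_{m-1}$ satisfies $k<i$ and $k\equiv\val(L)$.
\begin{itemize}
\item If $k\equiv i$, then \eqref{eq:rule} gives $s_m=i$ and keeps the token there throughout $R$.
Hence $s_z=i\equiv\val(L)=\val(B)$.
\item If $k\not\equiv i$, then \eqref{eq:rule} gives $s_m=-\varphi(m)$.
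By induction, $s_z<i$ and $s_z\equiv\val(R)=\val(B)$.
\end{itemize}

Applied to the block $[0,2^n)$, this shows that $s_{2^n-1}$ is at most $n$, and is odd exactly when $\Phi$ is true.
Since $r(2^n)=n+1$ is odd, \eqref{eq:rule} gives $s_{2^n}=n+1$ exactly when $\Phi$ is true.
The target cannot be entered at any other time, because $r(t)\le n$ for $1\le t<2^n$ and the token never moves up after time $2^n$.
So if $\Phi$ is false, the play misses the target.
If $\Phi$ is true, the play reaches the target and then descends through all other vertices.
Thus the reachability game and the explorability game are each won if, and only if, $\Phi$ is true.
Generalized reachability contains both as special cases.

\medskip\noindent\textbf{Encoding.}
Obtain $\varphi_1$ from $\varphi$, and $\varphi_0$ from $\lnot\varphi$, by pushing negations to the variables and writing $x_i=1$ for $x_i$ and $x_i=0$ for $\lnot x_i$.
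The set $E(k,\ell)$ is defined by
\[
\theta<2^n\ \land\ \exists x_1,\dots,x_{n+1}\le 1:\quad
\theta+1=\sum_{i=1}^{n+1}2^{i-1}x_i\ \land\
\bigvee_{(j,b)}\Bigl(\varphi_b\land x_j=1\land\bigwedge_{i<j}x_i=0\Bigr),
\]
with the extra disjunct $\theta\ge2^n$ if $\ell=\max(k-1,-1)$.
Here $(j,b)$ ranges over the pairs in $\{1,\dots,n+1\}\times\{0,1\}$ for which \eqref{eq:rule} yields $\ell$ when $r(t)=j$ and $\varphi(t)=b$.
These $(n+3)^2$ formulae and the vertex $s_0$ can be computed in polynomial time.
\end{proof}

\section{Temporal Graphs with and without Deadlines}
\label{sec:deadlines}

We now ask whether \cref{thm:main} is tight.
In a game with \emph{deadline} $T$, only the vertices visited up to time $T$ count.
The upper bound is then routine; for reachability see also~\cite[Theorem~2]{ABT24}.

\begin{corollary}\label{cor:deadline}
With a deadline given in binary, solving one-player games on symbolic temporal graphs is \PSPACE-complete for reachability, explorability and generalized reachability.
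\end{corollary}

\begin{proof}
For hardness, use the deadline $2^n+n+2$ in the proof of \cref{thm:main}.
For membership, guess the play move by move, storing the current vertex, the time and the set of visited vertices.
Each move can be checked in \NP~\cite{S84}, and Savitch's theorem~\cite{S70} removes the nondeterminism.
\end{proof}

In~\cite[Theorem~13 and Corollary~14]{ABMT25}, membership in \PSPACE{} is stated without a deadline.
The proof there assumes that sets defined in $\exists$PA have at most exponential period, but the period can be doubly exponential~\cite{H14}.
The next theorem shows that the statement cannot be recovered unless $\PSPACE=\NEXP$.
Likewise, the \EXP{} bound stated there for two players would imply $\EXP=\NEXP$.

\begin{theorem}\label{thm:nexp}
Without a deadline, solving one-player games on symbolic temporal graphs is \NEXP-hard for reachability, explorability and generalized reachability.
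This holds already with three vertices and three time-dependent edges.
\end{theorem}

\begin{proof}
We reduce from succinct $3$-colouring, which is \NEXP-complete~\cite{PY86,KP91}.
The input is a Boolean circuit $C$ on pairs of $n$-bit numbers.
The question is whether some $\chi\colon[0,2^n)\to\{0,1,2\}$ is \emph{proper}, meaning that $\chi(u)\ne\chi(v)$ whenever $C(u,v)=1$.

By Linnik's theorem~\cite{L44}, there is an absolute integer constant $K$ such that, for every $M\ge2$, every residue class coprime to $M$ contains a prime below $M^K$.
Let $m=K(n+1)$ and $\nu(p)=\lfloor p/2\rfloor\bmod 2^n$.
Taking the class of $2v+1$ modulo $2^{n+1}$, we get for every $v<2^n$ an odd prime $p_v<2^m$ with $\nu(p_v)=v$.

Write each time uniquely as $\theta=4^my+2^mp+q$ with $0\le p,q<2^m$.
The $4^m$ consecutive times that share the same $y$ form \emph{window $y$}.
Call $\theta$ \emph{good} if at least one of the following holds:
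\begin{enumerate}
\item $p$ or $q$ is not prime;
\item $C(\nu(p),\nu(q))=0$;
\item $y=pz+a=qz'+b$ for some $z,z'\in\N$ and distinct $a,b\in\{0,1,2\}$.
\end{enumerate}
If $\chi$ is proper, the Chinese remainder theorem gives $y\ge2$ with $y\equiv\chi(\nu(p))\pmod p$ for all primes $p<2^m$.
Every time in window $y$ is then good.
Conversely, suppose that every time in some window $y$ is good.
Whenever $C(u,v)=1$, the pair $(p,q)=(p_u,p_v)$ must satisfy condition~3, so $y\bmod p_u$ and $y\bmod p_v$ are distinct elements of $\{0,1,2\}$.
Hence $\chi(v)=\min(y\bmod p_v,\,2)$ is proper.

The graph has an initial vertex $w$, a vertex $c$ and a target $\top$.
The edges $w\to w$, $c\to w$ and $\top\to\top$ are always available.
The edge $w\to c$ is available at the last time of each window, the loop $c\to c$ at good times, and $c\to\top$ at good times that end a window.
A play that reaches $\top$ must, after its last entry into $c$, pass through a whole window of good times.
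Conversely, if window $y\ge2$ consists of good times, the token can wait in $w$, spend that window in $c$, and move to $\top$.
So $\top$ is reachable if, and only if, a proper colouring exists.
Every play that reaches $\top$ visits all three vertices, so the same holds for explorability.

It remains to define the good times in $\exists$PA.
Quantify existentially over $y$ and the bits of $p$ and $q$.
If $d$ has bits $d_1,\dots,d_m$ and $z$ is any variable, then the product $dz$ can be written as $\sum_i2^{i-1}z_i$, with fresh variables constrained by
\[
(d_i=0\land z_i=0)\ \lor\ (d_i=1\land z_i=z).
\]
This expresses condition~3.
It also expresses condition~1, since $p$ is not prime exactly when $p\le1$ or $p=dz$ for some $2\le d<2^m$ and $z\ge2$.
For condition~2, quantify over the values of the gates of $C$ and check each gate.
Finally, $\theta$ ends a window exactly when $\exists y'\,(\theta+1=4^my')$.
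All these formulae can be computed in polynomial time.
\end{proof}

In particular, three time-dependent edges give hardness for every level of the polynomial hierarchy, which covers~\cite[Corollary~10]{ABMT25}.

\section{Conclusion}
\label{sec:conclusion}

The \PSPACE-hardness of symbolic temporal reachability needs neither an opponent nor any choice by the remaining player.
The clock enumerates the assignments, and the token records which branch is being skipped.
With a binary deadline this lower bound is optimal.
Without a deadline, the player can wait until the clock encodes an exponentially long witness, and the problem becomes \NEXP-hard.
We have not determined its exact complexity in that case.

\end{document}
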